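# Identical machines with bounded up/down times and interval-dependent start-ups: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Queyranne and Wolsey modelled bounded up/down times by the dual of a network, and interval-dependent (hot/warm/cold) start-ups by a network flow. We ask when single-machine convex hulls remain tight for $M$ identical machines that share bounds on the number running in each period. For time-invariant interval bounds and thresholds we give a complete answer. Tightness holds for all instances if and only if there is one start-up type, or an off-interval has only two possible lengths, or on-intervals are unrestricted, or on-intervals last exactly one period. For every other fixed machine it already fails with two copies. If $M$ is written in binary, optimizing a period-dependent linear cost for such a machine is NP-hard, and the convex hull has no extended formulation of polynomial size. When the thresholds are part of the input, the problem is strongly NP-hard even if all costs are positive and only the demand varies over time. This holds, for example, for a minimum up time of two periods with hot, warm and cold start-ups.

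**Keywords** Unit commitment · Identical machines · Bounded up/down times · Interval-dependent start-ups · Tight MIP formulations · Extension complexity

**Mathematics Subject Classification** 90C11 · 90C57 · 90C60

## 1 Introduction

Unit commitment and production planning models often contain many copies of one machine. It is then natural to record only how many copies are running or starting up, and to constrain these numbers by a multiple of the single-machine convex hull. The simplest link between the copies is a lower and an upper bound on the number running in each period, as implied by a demand and by limits on output. We determine the machines for which this link can be added without losing tightness.

We begin with earlier work. For one machine with minimum up and down times, convex hulls were found by Lee et al. [11], Malkin [12], and Rajan and Takriti [14]. Start-up costs that depend on the preceding down time are studied by Brandenberg et al. [2] and Knueven et al. [10]. Queyranne and Wolsey [13] treat lower and upper bounds on the intervals, as well as start-up types. For several machines, Knueven et al. [9] give conditions under which identical generators can be aggregated without changing the integer optimum; see also [4] for models with ramping. That is a different matter from the tightness of the linear relaxation. Bendotti et al. [1] prove that unit commitment is strongly NP-hard, using units that differ from one another.

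Our question comes from a contrast within [13]. For interval bounds, the state variable $y_t$ is a *difference of two node potentials*. For start-up types, it is an *arc flow*. Either representation tolerates bounds on $y_t$. A machine with both features still has a tight path formulation [13, Theorem 1], but there $y_t$ is a sum of many arc flows. Is there a third representation that handles both features and also tolerates bounds on $y_t$?

In Sect. 2 we define the problem. In Sect. 3 we extend the two representations of [13] to several machines and obtain four families for which the relaxation is tight. Sect. 4 contains the main result: there are no other such machines. For each fixed machine outside these families, the relaxation fails for two copies. For large fleets and period-dependent costs the problem is NP-hard, and no tight formulation of polynomial size exists. The last statement needs no complexity assumption, and it applies even to a machine with only four states. In Sect. 5 we let the thresholds grow and prove strong NP-hardness with positive, time-invariant costs. Sect. 6 discusses extensions.

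Several ingredients of the proofs are borrowed. The encoding of truth assignments by residues is due to Stockmeyer and Meyer [15], and the size bound rests on results for the correlation polytope [6,8]. Hardness of general integer programs with a path-like structure is shown in [3], whereas here the constraints must be those of a prescribed machine. The reduction in Sect. 5 is in the spirit of that of Even et al. [5] for two-commodity flows.

**Notation**

- $[i,j]=\{i,i+1,\dots,j\}$ and $x[i,j]=\sum_{t=i}^j x_t$. An empty sum is zero.
- The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. It does not increase on passing to a face or to an affine image.

## 2 Problem definition and the aggregated relaxation

**Machines** A *machine* is specified by time-invariant integers
$$1\le\alpha\le\beta\le\infty,\qquad 0\le\theta^0<\theta^1<\dots<\theta^P\le\infty,$$
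where $P\ge1$ and only $\beta$ and $\theta^P$ may be infinite. Put $\gamma=\theta^0+1$ and $\delta=\theta^P$. On-intervals must have length in $[\alpha,\beta]$, and off-intervals length in $[\gamma,\delta]$. An off-interval $[s,t-1]$ begins with a *switch-off* in period $s$ and ends with a *start-up* in period $t$. The start-up, and the interval, have *type* $p$ if $\theta^{p-1}<t-s\le\theta^p$.

**Initial and terminal conditions** There are $M$ copies of the machine, and the horizon is $[1,n]$. The *initial state* of a copy says whether it is on in period 0 and when its current interval began. We assume that this interval has not exceeded its upper bound. The input lists the number of copies in each initial state. An interval containing period $n$ is *unfinished*, and is subject only to its upper bound.

**Decision variables** Let $y_t$ be the number of copies on in period $t$, and $z^p_t$ the number of type-$p$ start-ups in that period. The total numbers of start-ups and switch-offs are
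$$z_t=\sum_p z_t^p,\qquad w_t=z_t+y_{t-1}-y_t .$$

**Feasible set and relaxation** Let $S$ be the set of vectors $(\mathbf y,\mathbf z)=(y_t,z^p_t)$ arising from schedules of the $M$ copies. Given integers $L_t\le U_t$, let
$$X=\{(\mathbf y,\mathbf z)\in S: \mathbf L\le \mathbf y\le \mathbf U\},\qquad R=\{(\mathbf y,\mathbf z)\in \operatorname{conv}(S): \mathbf L\le \mathbf y\le \mathbf U\}.$$
The *fleet problem* is to minimize $\sum_t f_ty_t+\sum_{t,p}c^p_tz^p_t$ over $X$.

Since $\operatorname{conv}(S)$ is the Minkowski sum of the single-copy convex hulls, $R$ is what one obtains by using a tight formulation for every copy. We call $R$ *tight* if $R=\operatorname{conv}(X)$. This always holds for $M=1$, because the bounds then select a face.

**Example 1** Let $\alpha=\beta=2$ and $(\theta^0,\theta^1,\theta^2)=(0,1,\infty)$. A start-up is hot after one idle period and cold otherwise. Take two copies, both switched off in period 0, and require $y_t=1$ for $t\in[2,n]$. The copies must alternate, so there are at least $\lfloor (n-1)/2\rfloor$ cold start-ups.

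Now give weight $1/2$ to each of the four schedules
$$110110\dots,\qquad 011011\dots,\qquad 001101\dots,\qquad 000000\dots,$$
where the first three repeat $110$ from their first start-up onwards. This gives a point of $R$ whose total number of cold start-ups is 1.

**Definition** A machine is *tame* if at least one of the following holds:
$$P=1;\qquad \delta=\gamma+1;\qquad (\alpha,\beta)=(1,\infty);\qquad (\alpha,\beta)=(1,1).$$

## 3 Tight formulations for tame machines

The two arguments in this section adapt Sects. 3.1 and 4 of [13].

**Proposition 1** *If $P=1$ or $\delta=\gamma+1$, then $R$ is tight.*

*Proof* Consider all intervals of all copies, including those that contain period 0. Let $v_t$ and $u_t$ be the numbers of on- and off-intervals that begin in or before period $t$. For $t\le0$ these numbers are data, and we put $u_{-\infty}=v_{-\infty}=0$. Every schedule satisfies, for $t\in[1,n]$,
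$$u_{t-1}\le u_t,\qquad v_{t-1}\le v_t,\tag{1}$$
$$v_{t-\beta}\le u_t-u_0\le v_{t-\alpha},\tag{2}$$
$$u_{t-\delta}\le v_t-v_0\le u_{t-\gamma}.\tag{3}$$

Conversely, take an integer solution of (1)–(3). In period $t$, switch off the $u_t-u_{t-1}$ copies that have been on longest, and start the $v_t-v_{t-1}$ copies that have been off longest. The $k$th switch-off in the horizon then ends the $k$th on-interval. The right inequality of (2) says that this interval exists and has lasted at least $\alpha$ periods. The left inequality says that none lasts more than $\beta$ periods. Constraint (3) does the same for off-intervals, so we obtain a schedule.

On every schedule, $(\mathbf y,\mathbf z)$ is the same affine function of $(\mathbf u,\mathbf v)$. Indeed, $y_t=v_t-u_t+u_0$ and $z_t=v_t-v_{t-1}$, which suffices if $P=1$. If $P=2$ and $\delta=\gamma+1$, every start-up in $[1,t-1]$ ends an off-interval that began by period $t-\delta$. The remaining such intervals must end with a type-2 start-up in period $t$. Hence
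$$z_t^2=u_{t-\delta}-(v_{t-1}-v_0).$$

Let $Q$ be the polytope defined by (1)–(3) and $L_t\le v_t-u_t+u_0\le U_t$. Its image under this affine function contains $R$. All its constraints are difference constraints or bounds with integer right-hand sides, so its vertices are integral. Their images lie in $X$, and thus $R\subseteq\operatorname{conv}(X)$. □

**Proposition 2** *If $\alpha=1$ and $\beta\in\{1,\infty\}$, then $R$ is tight.*

*Proof* Use nodes $t$ and $t'$ for $t\in[1,n]$, a sink, and the following supply nodes. A copy that is on in period 0 supplies one unit at node $0'$. A copy that has been off since period $s\le0$ supplies one unit at node $(s-1)'$. The arcs are:

1. $(t,t')$, carrying the flow $y_t$;
2. $((t-1)',t)$, present only if $\beta=\infty$;
3. $((s-1)',t)$ whenever $\gamma\le t-s\le\delta$;
4. an arc from $(s-1)'$ to the sink whenever $0\le n+1-s\le\delta$.

Paths from the supply nodes to the sink are exactly the schedules of single copies, and $z^p_t$ is a sum of flows on arcs of the third kind. Thus $R$ is a linear image of the flow polytope with bounds $L_t,U_t$ on the arcs $(t,t')$. This polytope is integral, and each integer flow decomposes into $M$ paths. □

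Both formulations have polynomial size, which gives the following.

**Theorem 1** *For a tame machine, $R$ is tight for every instance, and the fleet problem is solvable in polynomial time with $M$ written in binary.*

## 4 Machines that are not tame

We now prove the converse in a strong form.

**Theorem 2** *Fix a machine that is not tame, and let all copies be switched off in period 0.*

*(i) There is an instance with $M=2$ for which $R$ is not tight.*

*(ii) With $M$ written in binary, the fleet problem is NP-hard. The costs used are period-dependent integers, of either sign, bounded by a constant that depends only on the machine.*

*(iii) There is a sequence of instances, with $n\to\infty$ and $\log M=O(n)$, for which $\operatorname{conv}(X)$ has extension complexity $2^{\Omega(n^{1/4}/\sqrt{\log n})}$.*

Throughout this section, implied constants may depend on the machine. We put $y_{-1}=w_0=M$ and $y_0=0$. We also put $z^p_t=0$ for $t\le0$ and $w_t=0$ for $t<0$.

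### 4.1 Pile programs

A *pile program* acts on three piles of nonnegative integer sizes $x_1,x_2,x_3$, initially $(0,0,M)$. It is a finite list of instructions of two kinds.

- **Check**$(i;L,U)$: require $L\le x_i\le U$.
- **Pour**$(i\to k;L,U)$: choose an integer $h\in[0,x_i]$ with $L\le h+x_j\le U$, where $j$ is the third pile, and move $h$ items from pile $i$ to pile $k$.

The *reading* of an instruction is the quantity that it bounds. A pour with bounds $(0,M)$ is *free*. A *run* is a sequence of choices meeting all the requirements.

A *penalty* is a linear form in $(\mathbf y,\mathbf z,M)$ with integer coefficients that is nonnegative on $S$ for every $M$. A sum of penalties vanishes exactly when each term does.

**Proposition 3** *For a fixed machine that is not tame, a pile program with $K$ instructions can be converted in polynomial time into a horizon $n=O(K)$, a penalty $\varphi$ with coefficients $O(1)$, and one marked period per instruction. These do not depend on $M$ or on the bounds in the instructions.*

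*Impose the bounds of each instruction on $y_t$ in its marked period, and $0\le y_t\le M$ elsewhere. Then the vectors of marked values $y_t$ at points of $X$ with $\varphi=0$ are exactly the vectors of readings of runs.*

We prove this in the next two subsections. The idea is to make the copies run periodically, so that a pile is a set of copies with the same phase.

### 4.2 Controlling the interval lengths

If $\alpha\ge2$, put $a=\alpha$ and $\sigma=1$. Otherwise $2\le\beta<\infty$, and we put $a=\beta$ and $\sigma=-1$. In both cases $a\ge2$.

**Observation 1** *The forms $\sigma(y_t-z[t-a+1,t])$, $t\in[1,n]$, are penalties. They all vanish if and only if every on-interval has length $a$, or is unfinished and has length at most $a$.*

Indeed, for $\sigma=1$ the form counts the on-intervals that contain $t$ and began before $t-a+1$. For $\sigma=-1$ it counts those that began in $[t-a+1,t]$ and do not contain $t$. We include all these forms in $\varphi$.

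For the off-intervals we choose a standard length $g$. Since $P\ge2$ and $\delta\ge\gamma+2$, exactly one of the following cases applies. In the first three we also choose two deviations $\varepsilon$ and $d$.

| Case | Condition | $g$ | $\varepsilon$ | $d$ |
|---|---|---|---|---|
| A | $\delta<\infty$, $\theta^{P-1}\le\delta-2$ | $\delta$ | $1$ | $g-\theta^1$ |
| B | $\delta=\infty$, $\theta^{P-1}\ge\gamma+1$ | $\theta^{P-1}+1$ | $-1$ | $g-\gamma$ |
| C | $\delta<\infty$, $\theta^{P-1}=\delta-1$ | $\delta$ | $1$ | $2$ |
| D | $\delta=\infty$, $P=2$, $\theta^1=\gamma$ | $\gamma$ | – | – |

In Cases A–C the lengths $g$, $g-\varepsilon$ and $g-d$ are admissible, and
$$2\le d\le g-1.\tag{4}$$

Put $N=a+g$ and divide the horizon into *blocks* of $2N$ periods. In Cases A–C, every block but the last may carry one *exception* $(s,j)$, where $s$ lies in the first half of the block and $j\in\{\varepsilon,d\}$. Distinct exceptions are thus more than $N$ periods apart.

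An off-interval is *regular* if it has length $g$, or if it begins in $s$ and has length $g-j$ for an exception $(s,j)$. In the latter case the next start-up occurs within the same block.

**Lemma 1** *In Cases A–C, for every choice of exceptions there is a penalty $\psi$ with coefficients $O(1)$ such that:*

*(i) $\psi=0$ on the restriction to $[1,n]$ of any infinite schedule whose off-intervals are all regular;*

*(ii) if $\psi=0$, every off-interval beginning before period $n-g$ is regular.*

*Proof* **Cases A and B.** Put $\lambda_p=\theta^p$ in Case A, and $\lambda_p=\theta^{p-1}+1$ in Case B. Then $\lambda_P=g$ and $\lambda_1=g-d$, and the length $g-\varepsilon$ has type $P$.

For a finished off-interval $[s,t-1]$ of type $p$, put $s^*=t-\lambda_p$. For an unfinished one, put $s^*=\infty$. For $r\in[-1,n-g]$, the number of off-intervals with $s^*\le r$ is $\sum_pz^p[1,r+\lambda_p]$, and the number with $s\le r$ is $M+z[1,r]-y_r$. The difference of these two numbers is
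$$C_r=y_r+\sum_p z^p[r+1,r+\lambda_p]-M .$$

In Case A, finished intervals have $s^*\le s$, and unfinished ones have $s>n-g$. So $C_r$ counts the intervals with $s^*\le r<s$. In Case B we always have $s^*\ge s$, and $-C_r$ counts the intervals with $s\le r<s^*$. In both cases $\varepsilon C_r$ is therefore a penalty. These are the aggregated slacks of inequalities (66) and (65) of [13].

Let $\psi$ be the sum of all $\varepsilon C_r$ and all $z^p_t$ with $p<P$, omitting the following terms:

- for each exception $(s,\varepsilon)$, the term $\varepsilon C_r$ with $\{r,r+1\}=\{s,s-\varepsilon\}$;
- for each exception $(s,d)$, the term $z^1_{s+\lambda_1}$.

A finished regular interval contributes only to omitted terms. An unfinished regular interval begins after $n-g$ and contributes nothing. This proves (i).

Now suppose $\psi=0$, and consider an off-interval beginning in $s<n-g$. The omitted indices $r$ are nonnegative, and no two are consecutive. Hence either $s^*=s$, or $(s,\varepsilon)$ is an exception and $s^*=s-\varepsilon$. In particular, the interval is finished.

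If its type is $P$, its length is $g+s^*-s$, so it is regular. Otherwise its type is 1, and $(s^*,d)$ is an exception. Two exceptions cannot be one period apart, so $s=s^*$ and the length is $g-d$. This proves (ii).

**Case C.** Here type $P$ means length exactly $g=\delta$. For $s\in[0,n-g]$, the form $w_s-z^P_{s+g}$ counts the copies switched off in $s$ that restart before $s+g$.

Let $\psi$ be the sum of these forms and of all $z^p_t$ with $p<P$. For each exception $(s,j)$, omit the form with index $s$ and the variables with $t=s+g-j$. Property (i) is immediate.

If $\psi=0$, an interval beginning in $s\le n-g$ can be shorter than $g$ only if there is an exception $(s,j)$. The next start-up then lies in the same block and has type less than $P$, so it occurs in period $s+g-j$. This proves (ii).

In every case each variable occurs in $O(1)$ terms. The coefficient of $M$ may be of order $n$; it is only an additive constant in the objective, and the bound $O(1)$, here and in Proposition 3, refers to the coefficients of $\mathbf y$ and $\mathbf z$. □

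### 4.3 Proof of Proposition 3

A copy is in *slot* $i\in\mathbb Z_N$ if it follows the periodic pattern that starts up in the periods $t\equiv i\pmod N$, stays on for $a$ periods, and stays off for $g$ periods. Initially all copies are in slot $-a$.

In Cases A–C, the *places* are the slots. In Case D there will be one further place. Each pile is stored in its own place, and the remaining places are *vacant* and contain no copies. A pile keeps its place even if its size is zero.

We show that each of the following operations can be enforced by penalties in $O(1)$ blocks.

- *Rearrange:* move up to four piles to any prescribed distinct places, preserving their sizes.
- *Split:* divide one of three piles into two, with every division allowed.
- *Merge:* unite two piles.

**Cases A–C.** We include the penalty of Lemma 1 in $\varphi$. In a block without an exception, every copy keeps its slot. In a block with an exception $(s,j)$, where $s\equiv i+a \pmod N$, any number of the copies in slot $i$ may pass to slot $i-j$, and nothing else changes.

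To force all of them to pass, follow this with a block without an exception, and add $z_t$ to $\varphi$ for one period $t\equiv i$ in that block. Taking $j=\varepsilon$ gives splitting and merging, once the piles are suitably placed.

It remains to rearrange. By (4), $N\ge5$, so some slot is always vacant. We first show that moves with $j=\varepsilon$ reach every placement with the same cyclic order.

Unroll the circle in the direction of motion, and choose the target positions ahead of the current ones, in the same order and within $O(N)$ steps. If a pile that has not reached its target is blocked by the next pile, then that pile has not reached its target either. Following the blocking piles, we find one that still has to advance and has a vacant slot ahead. Advancing it reduces the total remaining distance.

We can also exchange two piles that are neighbours in the cyclic order. Put them in slots $i$ and $i-1$, and put the other piles outside $[i-d,i]$. There is room, since $N-d-1\ge a\ge2$ by (4). Now move the pile in slot $i$ to slot $i-d$. As $d\ge2$, it overtakes exactly one pile. Such exchanges generate all cyclic orders.

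**Case D.** The additional place is the *pool*, which consists of the copies that have been off for more than $\gamma$ periods.

In period $t$, each copy in slot $t\bmod N$ either restarts with type 1 or enters the pool. Each copy already in the pool either restarts with type 2, thereby entering that slot, or stays. The four numbers are

| | to the slot | to the pool |
|---|---|---|
| from the slot | $z_t^1$ | $w_{t-\gamma}-z^1_t$ |
| from the pool | $z_t^2$ | $w[0,t-\gamma-1]-z[1,t-1]-z_t^2$ |

Each is a penalty, so we may force any of them to vanish. After substituting for $\mathbf w$, each involves only variables within $O(1)$ periods of $t$.

By default we force the two off-diagonal entries to vanish, so that all copies keep their places. In one period of a block we may use another choice instead:

- Forcing the two diagonal entries to vanish exchanges the contents of the slot and the pool.
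- Forcing only $z_t^2=0$, with the pool vacant, splits the pile in the slot.
- Forcing the right-hand column to vanish merges the pool into the slot.

Exchanges with the pool generate all permutations of the $N+1\ge4$ places. Thus we can also rearrange.

**The instructions.** In a block in which no copy changes place, $y_t$ is the total number of copies in the $a$ slots $t-a+1,\dots,t$. There are at least two places inside this window and at least two outside it.

For Check$(i;L,U)$, put pile $i$ inside such a window and the other two piles outside, and mark period $t$.

For Pour$(i\to k;L,U)$, split a fourth pile, of size $h$, from pile $i$. Put the new pile and pile $j$ inside the window, put piles $i$ and $k$ outside, and mark period $t$. Then $y_t=h+x_j$. Afterwards merge the new pile into pile $k$.

Finally, append one block in which nothing changes. In Cases A–C, Lemma 1(ii) then covers every off-interval that begins before this block. Before the last block, the only freedom in a schedule with $\varphi=0$ is the choice made at each split, and every such choice is realized by a schedule with $\varphi=0$. This proves Proposition 3. □

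### 4.4 Proof of Theorem 2

**(i)** Take $M=2$ and the following program:

1. Pour freely from 3 to 1, and then from 3 to 2.
2. Check$(1;1,1)$.
3. Pour$(1\to3;1,1)$ twice.
4. Check$(1;0,0)$.

Both pours in step 3 move $1-x_2$ items, so a run would need $2(1-x_2)=1$. There is no run, and hence $\varphi\ge1$ on $X$.

Now double $M$ and all the bounds. There is a run with $x_1=2$ and $x_2=1$ after step 1, and hence a schedule of four copies with $\varphi=0$. Half of its vector lies in the original relaxation $R$ and has $\varphi=0$. Thus $R\ne\operatorname{conv}(X)$.

**A common construction for (ii) and (iii).** Let $\pi_1,\dots,\pi_k$ be the first $k$ primes, so that $\pi_k=O(k\log k)$. Let $\Pi$ be their product, and put $M=4\Pi$.

A *test* is a triple of integers $(\mu,L,U)$ with $\mu\ge1$ and $0\le L\le U$. An integer $\xi$ *passes* it if $L\le\xi-\mu q\le U$ for some integer $q\ge0$.

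Given a list of tests, begin with a free pour from 3 to 1, followed by Check$(1;\Pi,2\Pi-1)$. Call the resulting size of the first pile $\xi$. For each test append:

1. A free pour from 2 to 3, and then one from 3 to 2.
2. Pour$(1\to3;2\Pi,2\Pi)$, repeated $\mu$ times.
3. Check$(1;L,U)$.
4. Pour$(3\to1;2\Pi,2\Pi)$, repeated $\mu$ times.

Every pour in steps 2 and 4 moves the same number $q=2\Pi-x_2\ge0$ of items. The reading in step 3 is therefore $\xi-\mu q$, and step 4 restores $x_1=\xi$.

Conversely, suppose that $\xi\in[\Pi,2\Pi-1]$ passes the test with quotient $q$. Then $q\le\xi<2\Pi$. Since $M-\xi>2\Pi$, step 1 can set $x_2=2\Pi-q$, after which steps 2–4 can be executed. So the values of $\xi$ occurring in runs are exactly those in $[\Pi,2\Pi-1]$ that pass all the tests.

**(ii)** Take a 3-SAT formula with $k$ variables and no tautological clauses. The tests $(\pi_i,0,1)$ require $b_i=\xi\bmod\pi_i$ to lie in $\{0,1\}$. By the Chinese remainder theorem, each $\mathbf b\in\{0,1\}^k$ comes from exactly one $\xi\in[\Pi,2\Pi-1]$.

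For a clause, let $\mu$ be the product of the primes of its variables, and let $r\in[0,\mu-1]$ be the residue that encodes its falsifying assignment. Add the test $(\mu,r+1,r+\mu-1)$. Since $\xi\ge\Pi\ge r+1$, this test is passed exactly when $\xi\not\equiv r\pmod\mu$.

The program has polynomial length, and its numbers have $O(k\log k)$ bits. It has a run if and only if the formula is satisfiable. By Proposition 3, this holds if and only if $\varphi$ attains the value zero on $X$. The term of $\varphi$ involving $M$ is an additive constant, so this is an instance of the fleet problem.

**(iii)** Use the tests $(\pi_i,0,1)$ for all $i$, and $(\pi_i\pi_j,0,\pi_i\pi_j-1)$ for all $i<j$. The readings in step 3 are $b_i$ and $\rho_{ij}=\xi\bmod\pi_i\pi_j$, and every $\mathbf b\in\{0,1\}^k$ occurs.

Let $e,e'\in[0,\pi_i\pi_j-1]$ have residues $(1,0)$ and $(0,1)$ modulo $(\pi_i,\pi_j)$. Then $e,e'\ge2$ and $e+e'\equiv1\pmod{\pi_i\pi_j}$, so $e+e'=\pi_i\pi_j+1$. It follows that
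$$\rho_{ij}=e\,b_i+e'\,b_j-\pi_i\pi_j\,b_ib_j .$$

Hence each product $b_ib_j$ is a linear function of the marked values $y_t$. The face of $\operatorname{conv}(X)$ defined by $\varphi=0$ thus maps linearly onto the correlation polytope
$$\operatorname{conv}\{\mathbf b\mathbf b^{\mathsf T}:\mathbf b\in\{0,1\}^k\}.$$
Kaibel and Weltge [8] proved that this polytope has extension complexity at least $1.5^k$. Finally,
$$n=O\Big(\sum_{i<j}\pi_i\pi_j\Big)=O(k^4\log^2k),$$
while $n\ge\binom k2$ and $\log M=O(k\log k)$. This gives the claim. □

**Remark 1** Large fleets are needed in part (ii), unless P = NP. A fixed machine has a bounded number of relevant states, since ages beyond its largest finite parameter are equivalent. Dynamic programming over the numbers of copies in each state therefore takes time polynomial in $n$ and $M$. The machine of Example 1 has four such states.

## 5 Time-invariant costs

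The costs in Theorem 2 change from period to period. We now allow the thresholds to be part of the input, and show that a varying demand is then enough.

**Theorem 3** *Fix $\gamma\ge1$ and $(\alpha,\beta)\notin\{(1,1),(1,\infty)\}$, and let $\theta^1<\theta^2$ be part of the input. The fleet problem is strongly NP-hard in each of the following settings:*

*(i) there are two start-up types, with maximum down time $\theta^2$;*

*(ii) there are three start-up types, with no maximum down time.*

*This holds when all copies have the same initial state, the only linking constraints are $y_t\ge L_t$, and the costs are positive and time-invariant, with $c^p$ increasing in $p$.*

We first establish the hardness of a covering problem. In a rectangular grid, a *path* goes from the top left corner to the bottom right corner by steps down or to the right. An *antichain* is a set of nodes no two of which lie on a common path. In the *two-colour covering problem* we must choose $M_{\rm r}$ red paths and $M_{\rm b}$ blue paths. Each node has lower bounds, called *demands*, on the red, blue and total numbers of paths through it.

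**Proposition 4** *The two-colour covering problem is strongly NP-hard.*

*Proof* Satisfiability remains NP-complete when each clause has only positive or only negative literals [7], since a mixed clause can be split using one new variable. Take such a formula with $k$ variables and $m$ clauses, listing the positive clauses first. Let clause $j$ contain $k_j$ distinct variables.

Use rows $[0,H]$ and columns $[0,H']$, where
$$H=2m+2k+1,\qquad H'=2k+\sum_j k_j+1 .$$
Variable $i$ owns the *upper row* $m+2i-1$ and the *lower row* $m+2i$. Clause $j$ owns $k_j$ columns $[l_j,r_j]$, with $l_1=k+1$ and $l_{j+1}=r_j+1$. Put $M_{\rm r}=k$ and $M_{\rm b}=\sum_j(k_j-1)$. The demands are as follows, and all others are zero.

- Variable $i$ has red demand 1 at its *entry* $(m+2i-1,\,k+1-i)$ and at its *exit* $(m+2i,\,H'-i)$.
- Clause $j$ has blue demand $k_j-1$ at its *entry* $(m+1-j,\,l_j)$ and at its *exit* $(H-j,\,r_j)$.
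- Each literal of clause $j$ has a node with total demand 1. It lies in the lower row of its variable if the literal is positive, and in the upper row otherwise. The literals occupy columns $l_j,\dots,r_j$ in decreasing order of variable index, so their nodes form an antichain.

Suppose the formula is satisfied. Send red path $i$ from its entry to its exit along the lower row if variable $i$ is true, and along the upper row otherwise. This covers a literal node of every clause. Send the $k_j-1$ blue paths of clause $j$ through its entry and exit, one through each of its other literal nodes. Extend all the paths to the two corners.

Conversely, take a covering. The red entries form an antichain, as do the red exits. Each red path therefore meets exactly one entry and one exit, and each of these nodes is met once. A path through entry $i$ can only use an exit $i'\ge i$, so $i'=i$ for every path.

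Within the clause columns, red path $i$ thus stays in the rows of variable $i$. It cannot meet both a positive and a negative literal node, because the former lies below and to the left of the latter. Set variable $i$ true exactly when its path meets a positive literal node. Then every literal whose node lies on a red path is true.

The same antichain argument shows that exactly $k_j-1$ blue paths use entry $j$, and that they use exit $j$. Only these blue paths can meet literal nodes of clause $j$, and each meets at most one. Some literal node of the clause therefore lies on a red path, and the clause is satisfied. □

*Proof of Theorem 3* Take a covering instance from Proposition 4, and put $M=M_{\rm r}+M_{\rm b}$. Give the two corners the red, blue and total demands $M_{\rm r}$, $M_{\rm b}$ and $M$, which every covering meets. Define $a$ and $\sigma$ as in Sect. 4.2, and put
$$W=H+H'+\gamma+1,\qquad \theta^1=(a+1)W-a,\qquad \theta^2=(a+1)(W+1)-a .$$

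Give node $(i,j)$ the index $\nu=(W+1)i+Wj$, and assign to it the periods $(a+1)\nu+1,\dots,(a+1)\nu+a+1$. Distinct nodes have distinct indices, since $i=\nu\bmod W$. Let $\nu^*$ be the index of $(H,H')$, and put $n=(a+1)(\nu^*+1)$.

At each node, let $L_t$ be the red demand in the first period, the blue demand in the last period, and the total demand in the $a-1\ge1$ periods between them. Elsewhere put $L_t=0$. All copies are initially off, having been switched off in period $1-\gamma$. The costs are
$$f=2+\sigma,\qquad c^p=2\hat\theta^p-\sigma a,$$
where $\hat\theta^1=\theta^1$, $\hat\theta^2=\theta^2$ and, in setting (ii), $\hat\theta^3=n$. The costs are positive, $c^p$ increases with $p$, and all the data are polynomially bounded.

In a feasible schedule, every copy is on throughout $[2,a]$ and $[n-a+1,n-1]$. Its first start-up is therefore in period 1 or 2, and has type 1. Its last on-period is $n-1$ or $n$. Call the periods from its first to its last on-period its *span*. The spans have total length $M(n-2)+y_1+y_n$, so the total cost equals
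$$2M(n-2+\theta^1)+2(y_1+y_n)+\sum_{I}\sigma(|I|-a)+2\sum_{J}\big(\hat\theta^{p(J)}-|J|\big).\tag{5}$$
Here $I$ ranges over the on-intervals, and $J$ over the off-intervals inside the spans, with $p(J)$ the type of $J$.

Every summand in the two sums is nonnegative. This includes the unfinished on-intervals, whose lengths lie in $[a,\beta]$. A type-3 interval contributes a positive amount. Since $y_1\ge M_{\rm r}$ and $y_n\ge M_{\rm b}$, the cost is at least
$$B=2M(n-1+\theta^1).$$
Equality holds exactly when $y_1=M_{\rm r}$, $y_n=M_{\rm b}$, every on-interval has length $a$, and every off-interval inside a span has length $\theta^1$ or $\theta^2$.

Suppose that equality holds. Colour a copy red if it first starts in period 1, and blue otherwise. Its successive start-ups are $(a+1)W$ or $(a+1)(W+1)$ periods apart. It therefore goes from index 0 to index $\nu^*$ in steps of $W$ and $W+1$.

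Since $W>H+H'$, the only nonnegative integer solution of $(W+1)i+Wj=\nu^*$ is $(i,j)=(H,H')$. Thus each copy traces a path in the grid. At each node on its path, a red copy is on in the first $a$ periods, and a blue copy in the last $a$. The constraints $y_t\ge L_t$ are then exactly the covering constraints.

Conversely, a covering defines in this way a feasible schedule, which has cost $B$ by (5). Hence a schedule of cost at most $B$ exists if and only if a covering exists. □

## 6 Extensions

Theorem 1 remains valid when integer bounds on the number $z_t$ of start-ups in each period are added. In Proposition 1 these are further difference constraints. In Proposition 2 one routes all start-ups of period $t$ through one additional arc. The classification is therefore unchanged by such bounds. Exchanging the on and off states turns Theorems 1 and 2 into the corresponding classification for machines with interval-dependent switch-offs and a single start-up type.

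The dichotomy concerns arbitrary linear objectives. For time-invariant costs, Theorem 3 gives hardness but not a full classification. In particular, we leave open the complexity of the fleet problem with time-invariant costs, just two start-up types, and no maximum down time.
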